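# Statistical and Computational Limits of Cross-Semantic Transfer Learning for High-Dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cross-semantic transfer learning, a source domain reveals which values the target coefficients take, but not which features carry them. The existing guarantee requires well-separated values and an accurate pilot estimator. We remove both requirements and determine the best attainable error for every source vector under a standard Gaussian design, up to a constant factor in the error and logarithmic factors in the sample size. The answer comes from a one-dimensional potential computed from the source. Its global minimizer gives the error of the best estimator. Its largest stationary point gives the error of a fast algorithm based on sorting. For polynomial sample sizes and down to subexponentially small noise, no polynomial-time method improves on this algorithm unless the learning with errors problem is easy. Finally, in the noiseless case, we exhibit $d$-dimensional targets that can be estimated from about $d^\eta$ observations for any fixed $\eta>0$, although efficient target-only methods need order $d/\log d$ under the same assumption. With an unaligned source, one observation suffices in polynomial time.

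*Keywords:* Transfer Learning, Cross-semantic Signal Similarity, Instance Optimality, Computational Lower Bound, Learning with Errors

## 1 Introduction

Transfer learning is meant for target samples that are too small to be analyzed alone. In high-dimensional regression, its theory is well developed when source and target features are matched (Bastani, 2021; Li, Cai and Li, 2022), and has been extended to partially observed feature sets (Zheng, Huang and Zhao, 2026). Jiang, Jiang and Jin (2025) observed that unrelated features may also share coefficient values. Their Cross-Semantic Transfer Learning (CSTL) estimator fuses all target–source pairs. It attains an oracle estimator when distinct values are well separated and the pilot estimators already resolve them.

This leaves open whether such a source can help when the target sample is too small for a pilot, and what it delivers when the values are not separated.

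At best, an unaligned source reveals the target coefficients up to a permutation. This is the information held by the permutation oracle of Hannan and Robbins (1955), which is well studied in sequence models (Greenshtein and Ritov, 2009; Liang and Han, 2025). It is harder to use in regression. When the values are distinct, the natural convex relaxation needs nearly as many observations as features (Amelunxen et al., 2014).

For a fixed i.i.d. prior and proportional asymptotics, the Bayes risk is given by the global minimizer of a replica potential (Reeves and Pfister, 2019; Barbier et al., 2019). The worst stationary point is conjectured to give the best polynomial-time risk. Celentano and Montanari (2022) state this conjecture and prove the corresponding bound for a broad class of convex penalties; see also Tan, Yang and Rush (2026). For binary coefficients, the statistical threshold is known (Reeves, Xu and Zadik, 2019), and overlap gaps and low-degree bounds suggest a hard phase (Gamarnik and Zadik, 2022; Bandeira et al., 2022). This evidence concerns restricted classes of algorithms. Gupte, Vafa and Vaikuntanathan (2024) treat all efficient algorithms through lattice problems, but need an ill-conditioned design or an unidentifiable model.

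We show that this two-threshold picture holds, up to logarithms, for every source vector. Our main contributions are the following.

(i) **A Pilot-Free Algorithm.** We define two explicit functions $\mathcal R_{\rm stat}\le\mathcal R_{\rm comp}$ of the source, the noise level and the sample size. With $n$ target observations, $d$ features and an exact source, alternating gradient steps with sorting gives squared error at most $3\mathcal R_{\rm comp}(n/(C\log d))$. An exhaustive variant does the same for $\mathcal R_{\rm stat}$. Neither sparsity nor separation is assumed.

(ii) **Matching Lower Bounds for Every Source.** No estimator improves on $\mathcal R_{\rm stat}(Cn\log d)/32$. Under the learning with errors (LWE) assumption, no polynomial-time estimator improves on $\mathcal R_{\rm comp}(Cn\log d)/32$, provided $n\ge d^\eta$ and the signal-to-noise ratio is at most $\exp(n^{1-\eta})$. The design is standard Gaussian, and the bound covers identifiable models.

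(iii) **The Computational Value of a Source.** Some restriction on the signal-to-noise ratio is necessary. At high enough precision, an unaligned source turns an identifiable but intractable target problem into one that is solved efficiently from a single observation.

Section 2 sets up the problem, Section 3 describes the method, and Section 4 states the main theorems. Section 5 treats exponentially small noise. All proofs are in the Supplementary Material that follows it.

## 2 Preliminaries

### 2.1 Problem Setup

The target data follow
$$Y=X\beta^*+\epsilon,\qquad X\in\mathbb R^{n\times d},\quad d\ge2.$$
The source enters through an estimate $\theta\in\mathbb R^d$ of its own coefficients. This estimate is independent of the target data and is treated as fixed. Unequal dimensions are handled by adding null features.

Let $\mathcal O(\theta)$ be the set of rearrangements of $\theta$. Cross-semantic similarity means that $\beta^*$ is close to an unknown element of $\mathcal O(\theta)$. The noise level is $\sigma>0$.

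### 2.2 Notation

We write $\|\cdot\|$ for the Euclidean norm and $c,C,C_1,\dots$ for positive universal constants. The *gap* of a pair $\{a,b\}\subset[d]$ is $|\theta_a-\theta_b|$, and a *matching* is a family of disjoint pairs. Define
$$\mathcal E(\tau)=\max\Big\{\sum_{\{a,b\}\in\mathcal M}(\theta_a-\theta_b)^2:\ \mathcal M\text{ is a matching with all gaps}\le\tau\Big\},\qquad \rho(\tau)=\frac{\sigma^2+\mathcal E(\tau)}{\tau^2}.$$
Thus $\mathcal E(\tau)$ measures the error caused by confusing values within $\tau$ of each other. For an effective sample size $N\ge1$, define the potential
$$\Phi_N(\tau)=N\log\tau+\int_\tau^\infty\rho(t)\,\frac{dt}{t}.$$
It is continuous and diverges at $0$ and $\infty$. Let $\tau_{\rm stat}$ be its largest global minimizer, and let $\tau_{\rm comp}=\max\{\tau:\rho(\tau)\ge N\}$. Since $\rho$ is right-continuous and jumps only upward, both scales solve
$$N\tau^2=\sigma^2+\mathcal E(\tau).\tag{1}$$
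Set
$$\mathcal R_{\rm stat}(N)=\mathcal E(\tau_{\rm stat}),\qquad \mathcal R_{\rm comp}(N)=\mathcal E(\tau_{\rm comp}),\qquad \kappa=\log(e+\|\theta\|/\sigma).$$

We have $\rho\le N$ at *every* scale above $\tau_{\rm comp}$. At $\tau=\tau_{\rm stat}$, the comparison holds *on average*:
$$\int_\tau^t\rho(u)\frac{du}u\le N\log\frac t\tau\quad(t\ge\tau),\qquad \int_t^\tau\rho(u)\frac{du}u\ge N\log\frac\tau t\quad(t\le\tau).\tag{2}$$

**Toy Example.** For $\theta=(0,0,1,1,4)$, the function $\mathcal E$ equals $0$, $2$, $10$ and $17$ on $(0,1)$, $[1,3)$, $[3,4)$ and $[4,\infty)$, respectively.

In computational statements, $n$ and the bit lengths of the rationals $\theta$ and $\sigma$ are polynomial in $d$. An *efficient* estimator is a randomized circuit of polynomial size that reads the data to polynomially many bits. It may depend arbitrarily on $(\theta,\sigma,n)$. Our own algorithms are ordinary polynomial-time algorithms.

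We write the proofs in exact arithmetic. Sufficiently fine rounding does not affect the upper bounds. In the reductions, each simulated real input has density at most $2^{{\rm poly}(d)}$, so polynomially many extra bits reproduce the rounded inputs with probability $1-o(1)$.

## 3 Method

### 3.1 Coarsening the Source

We first merge source values that the target data cannot distinguish. Given $\tau$, take a maximal matching among the pairs with gap in $(\tau,2\tau]$, and leave its entries unchanged. Any two remaining entries have gap at most $\tau$ or more than $2\tau$. They therefore form clusters of diameter at most $\tau$, more than $2\tau$ apart. Replace each of these entries by the lower median of its cluster, and call the result $\bar\theta$.

### 3.2 Transfer by Sorting

Let $\mathsf S_v(b)$ be the rearrangement of $v$ that is ordered like $b$. It is a nearest point to $b$ in $\mathcal O(v)$.

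> **Algorithm 1** (Sorted Transfer)
>
> **Input:** $(X,Y)$, $\theta$, $\sigma$, $N$. **Output:** $\hat\beta_{\rm comp}$.
>
> **Step 1.** Coarsen $\theta$ at $\tau=\tau_{\rm comp}$. Split the data into halves $(X_1,Y_1)$ and $(X_2,Y_2)$, of sizes $n_1$ and $n_2$.
>
> **Step 2.** Starting from $b=\bar\theta$, repeat $\lceil\log_2(2+2\|\bar\theta\|/\sigma)\rceil$ times:
> $$b\leftarrow\mathsf S_{\bar\theta}\big(b+X_1^\top(Y_1-X_1b)/n_1\big).$$
>
> **Step 3.** Return $\mathsf S_\theta(\tilde\beta)$, where $\tilde\beta=b+X_2^\top(Y_2-X_2b)/n_2$.

The function $\mathcal E$ has at most $\binom d2$ jumps, and each value is a maximum-weight matching. The algorithm therefore runs in polynomial time. Step 2 is nonconvex projected gradient descent, analyzed as in Blumensath (2011) and Oymak, Recht and Soltanolkotabi (2018).

The exhaustive estimator $\hat\beta_{\rm stat}$ uses $\tau=\tau_{\rm stat}$ in Step 1. In Step 2 it minimizes $\|Y_1-X_1b\|$ over $\mathcal O(\bar\theta)$.

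### 3.3 Illustrations

**Example 1 (one shared value).** Let $\theta$ have $s\le d/2$ ones and otherwise zeros, with $\sigma\le1<N$. Then $\mathcal E(\tau)=s\,\mathbb I\{\tau\ge1\}$. Equation (1) has the solution $\sigma/\sqrt N$. If $N\le s+\sigma^2$, it also has the solution $\sqrt{(s+\sigma^2)/N}$. Comparing $\Phi_N$ at these points gives
$$\mathcal R_{\rm stat}(N)=0\quad\text{and}\quad\mathcal R_{\rm comp}(N)=s\qquad\text{for}\quad\frac{s}{\log(1+s/\sigma^2)}<N\le s.$$

**Example 2 (values on many scales).** Let $\theta_l=2^{-l}$ for $l\le s$ and $\theta_l=0$ otherwise, with $\sigma<2^{-s}$. Then $\mathcal E(\tau)\le6\tau^2$, and $\mathcal E$ vanishes below $2^{-s}$. Hence $\mathcal R_{\rm comp}(7)=0$. Theorem 1 below gives exact recovery from $O(\log d)$ observations, however large $s$ is. Power allocation in superposition codes uses the same effect (Joseph and Barron, 2014).

**Example 3 (no separation).** Let $\theta_l=l/d$, $N\ge d$ and $1/d\le\sigma/\sqrt N\le1$. Both functions are then of order $d\sigma^2/N$, the rate of least squares without a source.

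## 4 Theoretical results

### 4.1 Conditions

**Condition 1 (Design and noise).** The entries of $X$ are i.i.d. $N(0,1)$, and $\epsilon\sim N(0,\sigma^2I_n)$ is independent of $X$.

**Condition 2 (Cross-semantic similarity).** Some $\beta^\circ\in\mathcal O(\theta)$ satisfies $\|\beta^*-\beta^\circ\|\le\zeta\le\sigma$.

The upper bounds only use that the noise variance is at most $\sigma^2$. A larger mismatch $\zeta$ is therefore handled by increasing $\sigma$.

Let $\chi_k$ be the law of an $N(0,k)$ variable rounded to the nearest integer and conditioned to lie in $[-k,k]$.

**Condition 3 (LWE).** Fix any $\eta>0$, and let $q=q(k)$ be a power of two with $k^3\le q\le\exp(k^{1-\eta})$. Let $A\in\mathbb Z_q^{k\times k}$ and $u\in\mathbb Z_q^k$ be uniform, and let $x,x'\sim\chi_k^{\otimes k}$, all independent. Circuits of size polynomial in $k$ distinguish $(A,Ax+x'\bmod q)$ from $(A,u)$ with advantage at most $k^{-\omega(1)}$.

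This is the usual LWE assumption with subexponential modulus. It holds unless polynomial-size quantum circuits can approximate worst-case lattice problems within a factor $\exp(k^{1-\eta})$ for some $\eta>0$ (Regev, 2009; Applebaum et al., 2009; Peikert, Regev and Stephens-Davidowitz, 2017).

### 4.2 Main Theorems

**Theorem 1 (Upper bounds).** *Suppose Conditions 1–2 hold, $N\ge1$ and $n\ge CN\log d$. With probability at least $1-d^{-10}$,*
$$\|\hat\beta_{\rm comp}-\beta^*\|\le\sqrt{3\mathcal R_{\rm comp}(N)}+5\zeta,\qquad \|\hat\beta_{\rm stat}-\beta^*\|\le\sqrt{3\mathcal R_{\rm stat}(N)}+5\zeta.$$

**Remark 1.** Suppose $\theta$ is $s$-sparse and its distinct values are at least $\Delta$ apart. Then $\mathcal R_{\rm comp}(N)=0$ for $N>s+\sigma^2/\Delta^2$, and the target inherits the accuracy of the source. This is the analogue of the oracle property of CSTL. Example 2 shows that far fewer than $s$ observations can be enough.

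**Theorem 2 (Statistical lower bound).** *Suppose Condition 1 holds, $\beta^*$ is uniform on $\mathcal O(\theta)$, and $N\ge Cn\log d$. For every $\theta$ and $\sigma$, every estimator satisfies*
$$\mathbb P\big(\|\hat\beta-\beta^*\|^2\ge\mathcal R_{\rm stat}(N)/32\big)\ge1/4.$$

**Theorem 3 (Computational lower bound).** *Suppose Conditions 1 and 3 hold and $\beta^*$ is uniform on $\mathcal O(\theta)$. Fix $\eta\in(0,1)$. Consider any sequence $(\theta,\sigma,n,N)$ indexed by $d$ such that*
$$N\ge Cn\log d,\qquad N\ge d^\eta,\qquad n\kappa\le N^{2-\eta}.$$
*Then every efficient estimator satisfies, for all large $d$,*
$$\mathbb P\big(\|\hat\beta-\beta^*\|^2\ge\mathcal R_{\rm comp}(N)/32\big)\ge1/4.$$

**Remark 2.** The lower bounds give the estimator the exact list of target values. They therefore cover any source that carries no information about the labeling. For a procedure that is equivariant under relabeling of the target features, as CSTL is, they hold at each fixed $\beta^*\in\mathcal O(\theta)$.

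**Remark 3.** The upper and lower bounds differ by a factor of order $\log^2d$ in the sample size. Consequently, they separate efficient from inefficient estimators only at superpolynomial signal-to-noise ratios, and they do not settle the sharp fixed-prior conjecture in Celentano and Montanari (2022). Our Conditions 1–2 are also narrower than the setting of Jiang, Jiang and Jin (2025), which allows correlated designs, unequal multiplicities and large domain-specific coefficients.

## 5 LLL Algorithm

When $n\kappa$ is very large, lattice reduction outperforms sorting. The next procedure adapts the method of Lagarias and Odlyzko (1985) and Frieze (1986). That method has been applied to regression by Hsu, Shi and Sun (2017) and by Gamarnik, Kızıldağ and Zadik (2021). Let $\alpha\in\mathbb R^K$ list the distinct values of $\theta$.

> **Algorithm 2** (Lattice Transfer)
>
> **Step 1.** Compute an LLL-reduced basis of
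> $$\Big\{\Big(t,\ M,\ \frac{tY-XM\alpha}{\sigma\sqrt n}\Big):t\in\mathbb Z,\ M\in\mathbb Z^{d\times K}\Big\}.$$
>
> **Step 2.** Take the first basis vector with $t\ne0$ and return $\hat\beta_{\rm lat}=M\alpha/t$.

**Theorem 4.** *Suppose Conditions 1–2 hold and $1\le n\le d$. With probability at least $1-3d^{-2}$,*
$$\|\hat\beta_{\rm lat}-\beta^*\|\le\sigma\exp\{C(dK)^2/n\}.$$

**Remark 4.** Take Example 1 with $s=d/2$, $\zeta=0$ and $n\le d/(C\log d)$. Rounding $\hat\beta_{\rm lat}$ recovers $\beta^*$ once $n\kappa\ge Cd^2$. Theorem 3 with $N=d/2$ excludes efficient recovery when $n\kappa\le(d/2)^{2-\eta}$. The exponent $2$ in Theorem 3 is therefore sharp.

**Corollary 1 (Computational value of an unaligned source).** *Fix $\eta\in(0,1)$, and let $d$ be even and large. Let $\theta^0$ have $d/2$ ones and $d/2$ zeros. Let $\mathcal B$ be the set of vectors within $\zeta_0=2^{-\lceil d^{1-\eta}\rceil}$ of $\mathcal O(\theta^0)$. Suppose $Y=X\beta^*$, with $X$ standard Gaussian and $\beta^*\in\mathcal B$.*

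*(a) If $n\ge Cd^\eta\log d$, a target-only estimator has error at most $5\zeta_0$ with probability $1-o(1)$.*

*(b) If $n\le d/(C\log d)$ and Condition 3 holds, every efficient target-only estimator has, at some $\beta^*\in\mathcal B$, squared error at least $d/100$ with probability at least $1/5$.*

*(c) Given a source vector that is an unknown rearrangement of $\beta^*$, an efficient estimator using $n=1$ has error at most $2^{-d^5}$ with probability $1-o(1)$.*

## Supplementary Material

We repeatedly use the Chernoff bound
$$\mathbb P\big(\|Xw\|\le x\sqrt n\,\|w\|\big)\le(2x)^n\qquad(w\ne0\text{ fixed},\ x>0).\tag{3}$$

### S1 Proof of Theorem 1

**Lemma 1.** *If $w$ is a difference of two elements of $\mathcal O(\theta)$, then $\sum_jw_j^2\,\mathbb I\{|w_j|\le t\}\le3\mathcal E(t)$ for every $t>0$.*

*Proof.* Write $w_j=\theta_{a(j)}-\theta_{b(j)}$ for permutations $a$ and $b$. The edges $\{a(j),b(j)\}$ with $a(j)\ne b(j)$ form disjoint cycles. They therefore split into three matchings. ∎

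**Lemma 2.** *The coarsening at $\tau$ satisfies $\|\bar\theta-\theta\|^2\le\mathcal E(\tau)$. Let $w$ be a difference of two elements of $\mathcal O(\bar\theta)$. After discarding at most $16\rho(2\tau)$ coordinates, every nonzero $|w_j|$ exceeds $2\tau$, and for each $t$ at most $192\rho(4t)$ of them lie in $(t,2t]$.*

*Proof.* In each cluster, pair the $i$th smallest entry with the $i$th largest. The median lies between them, so their squared deviations from it sum to at most their squared gap. These pairs form a matching with gaps at most $\tau$. This proves the first claim.

The maximal matching in Section 3.1 has at most $\mathcal E(2\tau)/\tau^2\le4\rho(2\tau)$ pairs. Write $w_j=\bar\theta_{a(j)}-\bar\theta_{b(j)}$, and discard $j$ if $a(j)$ or $b(j)$ belongs to one of these pairs. This removes at most $16\rho(2\tau)$ coordinates.

If a remaining $w_j$ is nonzero, then $a(j)$ and $b(j)$ lie in different clusters. Both $|w_j|$ and $g_j=|\theta_{a(j)}-\theta_{b(j)}|$ then exceed $2\tau$, and they differ by at most $2\tau$. So $|w_j|\in(t,2t]$ implies $g_j\in(t/2,4t]$. By Lemma 1, this happens at most $3\mathcal E(4t)/(t/2)^2\le192\rho(4t)$ times. ∎

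Let $\tau$ be the scale used by the estimator. Let $\bar\beta\in\mathcal O(\bar\theta)$ be arranged in the same way as $\beta^\circ$. By Lemma 2 and (1),
$$\|\beta^*-\bar\beta\|\le\sigma+\sqrt{\mathcal E(\tau)}\le\sqrt{2N}\,\tau.$$
The vector $r=Y_1-X_1\bar\beta$ thus has i.i.d. centered Gaussian entries of variance at most $3N\tau^2$. With probability at least $1-e^{-cn}$,
$$\|r\|^2\le6n_1N\tau^2.\tag{4}$$
We first show that both versions of Step 2 give $\|b-\beta^*\|\le130\sqrt N\tau$.

*Step 2, sorting version.* Here $\rho\le N$ on $[\tau,\infty)$. By Lemma 2, a difference $w$ of elements of $\mathcal O(\bar\theta)$ has at most $208N$ entries with absolute value in any interval $(t,2t]$. Splitting the entries at $t=\|w\|/\sqrt{208N}$ gives
$$\|w\|_1\le\|w\|^2/t+2(208N)t\le44\sqrt N\,\|w\|.$$
Let $s_0=\lceil44^2N\rceil$. Order the entries of $w$ by magnitude and cut them into blocks of size $s_0$. This writes $w$ as a sum of $s_0$-sparse vectors whose norms total at most $\|w\|+\|w\|_1/\sqrt{s_0}\le2\|w\|$.

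Put $\Gamma=I-X_1^\top X_1/n_1$. If $n_1\ge Cs_0\log d$, then with probability at least $1-2e^{-cn}$ we have $|u^\top\Gamma v|\le\|u\|\|v\|/16$ for all $s_0$-sparse $u$ and $v$. This is the restricted isometry property (Foucart and Rauhut, 2013, Theorem 9.2). Hence
$$|w^\top\Gamma w'|\le\|w\|\|w'\|/4$$
for all differences $w,w'$ of elements of $\mathcal O(\bar\theta)$. In particular, $\|X_1w\|^2\le\frac54n_1\|w\|^2$.

Let $w$ and $w^+$ denote $b-\bar\beta$ before and after one iteration. The new iterate is a nearest point of $\mathcal O(\bar\theta)$ to $\bar\beta+\Gamma w+X_1^\top r/n_1$. With (4), this gives
$$\|w^+\|^2\le2\langle w^+,\Gamma w+X_1^\top r/n_1\rangle\le\|w^+\|\big(\tfrac12\|w\|+6\sqrt N\tau\big).$$
The final iterate satisfies $\|b-\bar\beta\|\le12\sqrt N\tau+\sigma\le13\sqrt N\tau$.

*Step 2, exhaustive version.* Since $\mathcal E$ is nondecreasing, $\rho(t)\le3\int_t^{2t}\rho(u)\,du/u$. The first inequality in (2) then yields
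$$\sum_{i=0}^{j}\rho(2^i\tau)\le3N(j+1)\qquad(j\ge0).$$
For $j\ge7$, consider the vectors $w\in\mathcal O(\bar\theta)-\bar\beta$ with $2^j\sqrt N\tau<\|w\|\le2^{j+1}\sqrt N\tau$. Each has at most $N$ entries larger than $2^{j+1}\tau$ in absolute value. By Lemma 2 and the last display, each has at most $C_1Nj$ nonzero entries. There are therefore at most $d^{3C_1Nj}$ such vectors.

The least squares solution satisfies $\|X_1(b-\bar\beta)\|\le2\|r\|\le5\sqrt{n_1N}\tau$. By (3), a given $w$ in the $j$th shell meets this bound with probability at most $(10\cdot2^{-j})^{n_1}\le2^{-jn_1/2}$. Sum over $w$ and $j\ge7$, using $n\ge CN\log d$. This gives $\|b-\bar\beta\|\le128\sqrt N\tau$, except with probability $e^{-cn}$.

*Step 3.* Condition on the first half of the data. Each $\tilde\beta_j-\beta_j^*$ is an average of $n_2$ i.i.d. centered variables with subexponential norm at most $C_2\sqrt N\tau$. Bernstein's inequality gives $\|\tilde\beta-\beta^*\|_\infty\le\tau/4$, except with probability $2de^{-cn/N}$.

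Thus $\tilde\beta-\beta^\circ$ is the sum of a vector of sup norm at most $\tau/4$ and a vector of Euclidean norm at most $\zeta$. Sorting is a contraction in both norms, so $\mathsf S_\theta(\tilde\beta)-\tilde\beta$ has a decomposition with the same bounds. Therefore
$$w:=\mathsf S_\theta(\tilde\beta)-\beta^\circ=u+v,\qquad\|u\|_\infty\le\tau/2,\quad\|v\|\le2\zeta.$$
Entries with $|w_j|>\tau$ satisfy $|w_j|\le2|v_j|$, and Lemma 1 controls the others. Hence $\|w\|^2\le3\mathcal E(\tau)+16\zeta^2$. Adding $\|\beta^\circ-\beta^*\|\le\zeta$ proves both bounds. For large $C$, the failure probabilities sum to at most $d^{-10}$. ∎

### S2 Proof of Theorem 2

**A hypercube of swaps.** Let $\tau$ be any solution of (1), and write $\mathcal E=\mathcal E(\tau)$. We may assume $\mathcal E>0$.

Build a matching greedily, always taking two unused indices whose gap is largest in $(0,\tau]$. Denote the pairs by $\{a_i,b_i\}$, with $\Delta_i=\theta_{a_i}-\theta_{b_i}$ and $\Delta_1\ge\dots\ge\Delta_m>0$. Let $\mu(t)=\#\{i:\Delta_i>t\}$.

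The endpoints of the first $\mu(t)$ pairs meet every pair with gap in $(t,\tau]$. Any matching therefore has at most $2\mu(t)$ such pairs. Integrating against $2t\,dt$ gives
$$\mathcal E/2\le\sum_i\Delta_i^2\le\mathcal E.$$

The vectors $v_i=\Delta_i(e_{b_i}-e_{a_i})$ are orthogonal, and adding $v_i$ to $\theta$ swaps the $i$th pair. Let $\Pi$ be a uniform permutation matrix and let $z_1,\dots,z_m$ be independent fair bits. Then
$$\beta^*=\Pi\Big(\theta+\sum_iz_iv_i\Big)$$
is uniform on $\mathcal O(\theta)$. Given an estimator and a set $J\subset[m]$, define
$$\hat z_i=\mathbb I\{\langle\Pi^\top\hat\beta-\theta,v_i\rangle>\Delta_i^2\},\qquad H=\sum_{i\in J}\Delta_i^2\,\mathbb I\{\hat z_i\ne z_i\},\qquad\mathcal E_J=\sum_{i\in J}\Delta_i^2.$$
Orthogonality gives $\|\hat\beta-\beta^*\|^2\ge H/2$. It therefore suffices to find $J$ such that
$$\mathcal E_J\ge\mathcal E/4\qquad\text{and}\qquad\mathbb P(H\ge\mathcal E_J/4)\ge1/4.\tag{5}$$

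Let $\mathcal I=I(z_J;Y\mid X,\Pi)$ and $p_i=\mathbb P(\hat z_i\ne z_i)$. Independence of the bits and the inequalities of Fano and Pinsker give $\sum_{i\in J}2(\frac12-p_i)^2\le\mathcal I$. By Cauchy–Schwarz,
$$\mathbb EH\ge\mathcal E_J/2-\sqrt{\tau^2\mathcal E_J\mathcal I/2}.$$
Since $H\le\mathcal E_J$, the second part of (5) follows whenever
$$\tau^2\mathcal I\le\mathcal E_J/200.\tag{6}$$
The Gaussian maximum entropy bound and Jensen's inequality also give
$$h(Y\mid X,\Pi)\le\tfrac n2\log\{2\pi e(\sigma^2+\mathcal E/2)\}.\tag{7}$$

**The case $\mathcal E\le\sigma^2$.** Take $J=[m]$. Then (7) gives $\mathcal I\le n\mathcal E/(4\sigma^2)$, and (1) gives $\tau^2\le2\sigma^2/N$. So (6) holds. This argument applies to every solution of (1).

**The case $\mathcal E>\sigma^2$.** Now
$$N\tau^2\le2\mathcal E\le d\tau^2.\tag{8}$$
Take $\tau=\tau_{\rm stat}$, and let $J$ be the set of odd indices, so that $\mathcal E_J\ge\mathcal E/4$. We show that the even swaps hide the odd ones. This requires many disjoint pairs across all scales, which the next lemma supplies.

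**Lemma 3.** *For $0<u\le\tau$ and $u_0=u/(2\sqrt d)$,*
$$\int_u^\tau\mathcal E(t)\,t^{-3}dt\le C_3\,\mu(u_0)\log d+2.$$

*Proof.* For $j\ge1$, let $t_j=2^{-j}\tau$, and let $\mathcal M_j$ be a largest matching with gaps in $(t_j,2t_j]$. For $t\le\tau$ we have $\mathcal E(t)\le\sum_{j:t_j<t}4t_j^2|\mathcal M_j|$. Since $|\mathcal M_j|\le d/2$, the integral is at most
$$\sum_j\frac{2t_j^2|\mathcal M_j|}{\max(t_j,u)^2}\le2\sum_{j:\,t_j\ge2u_0}|\mathcal M_j|+2.$$
Consider only those $j$ with $t_j\ge2u_0$. Let $V$ be the set of $2\mu(u_0)$ endpoints of the first $\mu(u_0)$ greedy pairs. It meets every pair with gap in $(u_0,\tau]$, so the terms $j=1,2$ are each at most $|V|$.

For $j\ge3$ we use a charging argument. Let $B_a(r)=\{l:|\theta_l-\theta_a|\le r\}$. For $\{a,b\}\in\mathcal M_j$, the sets $B_a(t_j/2)$ and $B_b(t_j/2)$ are disjoint. Charge the pair to the endpoint with the smaller set, say $a$. Then
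$$|B_a(4t_j)|\ge2|B_a(t_j/2)|.$$
The product over $j$ of the ratios $|B_a(4t_j)|/|B_a(t_j/2)|$ telescopes to at most $d^3$. Each index is thus charged at most $3\log_2d$ times.

It remains to count the charged indices. Indices outside $V$ form clusters of diameter at most $u_0$, more than $\tau$ apart. Suppose $a\notin V$ is charged at scale $j$, with partner $b$. Its cluster lies in $B_a(t_j/2)$, so it is no larger than $B_b(t_j/2)$.

Every index in $B_b(t_j/2)$ has gap in $(u_0,\tau/2)$ with $a$, and hence belongs to $V$. The subsets of $V$ obtained in this way from different clusters are disjoint. So at most $|V|$ indices outside $V$ are charged. The terms with $j\ge3$ therefore sum to at most $6|V|\log_2d$. ∎

Let $\sigma\le u\le\tau/e$. Since $\int_u^\tau\sigma^2t^{-3}dt\le1/2$, Lemma 3 and the second inequality in (2) give
$$\mu(u_0)\ge\frac{(N-3)\log(\tau/u)}{C_3\log d}\ge8n\log(\tau/u).$$
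At least $3n\log(\tau/u)$ even pairs therefore have gap above $u_0$. Let $W=\sum_{i\text{ even}}z_iv_i$, and let $W'$ be an independent copy. The event $\|W-W'\|\le u_0$ forces agreement on all these pairs, so its probability is at most $(u/\tau)^{2n}$.

Put $D^2=2\sigma^2+\|W-W'\|^2$ and $D_0=\tau/(2e\sqrt d)$. For all $x\in(0,1]$,
$$\mathbb P(D\le xD_0)\le x^{2n}.$$
To see this, take $u=x\tau/e$ above; if this $u$ is below $\sigma$, the event is empty. It follows that $\mathbb ED^{-n}\le2D_0^{-n}$.

We now use the energy method from projection theorems (Kaufman, 1968). Let $f$ be the density of $X\Pi W+\epsilon$ given $(X,\Pi)$. By Jensen's inequality,
$$h(Y\mid X,\Pi,z_J)\ge-\log\mathbb E\!\int f^2=-\log\mathbb E(2\pi D^2)^{-n/2}\ge\tfrac n2\log(2\pi D_0^2)-\log2.$$
Combining this with (1), (7) and (8) gives
$$\mathcal I\le\tfrac n2\log(4e^3Nd)+\log2\le C_4n\log d.$$
Since $\tau^2\le2\mathcal E/N$, condition (6) holds for large $C$. ∎

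### S3 Proof of Theorem 3

We replace the design by one that looks Gaussian but loses most of the information about the swaps. Arguing through such a lossy mode is a cryptographic technique (Peikert and Waters, 2008; Goldwasser et al., 2010; Micciancio and Peikert, 2013). Packing residues into digits and tracking the carries comes from work on subset sum (Lyubashevsky, Palacio and Segev, 2010). Lifting uniform residues to Gaussians appears in Gupte, Vafa and Vaikuntanathan (2022).

Use the hypercube of Section S2 with $\tau=\tau_{\rm comp}$. The case $\mathcal E\le\sigma^2$ was proved there, so assume (8). Discard the pairs with $\Delta_i<\tau/\sqrt d$, whose squared gaps total at most $\tau^2/2$. Let $J=[m]$ index the remaining pairs. Then
$$\mathcal E_J\ge\mathcal E/4\ge N\tau^2/8.$$
Set
$$k=\Big\lfloor\frac N{1600\log d}\Big\rfloor,\qquad L=\lfloor k/n\rfloor,\qquad\delta=\tau d^{-4},$$
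and let $q$ be the least power of two with $q\ge\max(k^3,e^{2n\kappa/k})$.

For $C\ge1600$ we have $n\le k<d$ and $L\ge k/(2n)$. Also $\mathcal E\le2\|\theta\|^2$, so (1) gives
$$q^L\ge e^\kappa\ge\tau/\sigma.\tag{9}$$
The hypotheses imply $N=k^{1+o(1)}$. For large $d$ we thus have $d\le k^{2/\eta}$ and $\log q\le k^{1-\eta/2}$, so Condition 3 applies to $(k,q)$.

Suppose an efficient estimator violates the theorem for infinitely many $d$. For these $d$, it has $H<\mathcal E_J/4$ with probability more than $3/4$.

**The test.** The input is a matrix $U\in\{0,\dots,q-1\}^{k\times m}$. For $r\le n$ and $i\le m$, draw independent $g_{ri}\sim N(0,2\Delta_i^2)$ and $\omega_{ri}\sim{\rm Unif}[0,1)$. Define
$$F_{ri}=\lfloor g_{ri}/\delta\rfloor,\qquad G'_{ri}=\delta\Big(F_{ri}+\sum_{l=1}^LU_{(r-1)L+l,\,i}\,q^{-l}\Big),\qquad G_{ri}=G'_{ri}+\delta q^{-L}\omega_{ri}.$$
Independently draw $\Pi$, $z$, $\epsilon$ and a standard Gaussian matrix $X'$. Let $G_i$ be the $i$th column of $G$, and let $Q$ project onto the orthogonal complement of the vectors $\Pi v_i$. Put
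$$X=\sum_i\frac{G_i(\Pi v_i)^\top}{\|v_i\|^2}+X'Q,\qquad Y=X\beta^*+\epsilon=X\Pi\theta+Gz+\epsilon.$$
Run the estimator on $(X,Y)$, and accept if $H<\mathcal E_J/4$. The test can compute $H$ because it drew $\Pi$ and $z$ itself.

**Uniform input.** If $U$ is uniform, then $G_{ri}$ is uniform on the cell of length $\delta$ that contains $g_{ri}$. Its density is the cellwise average of the $N(0,2\Delta_i^2)$ density $\varphi$. It is within $\delta\int|\varphi'|\le\delta/\Delta_i$ of $\varphi$ in $L^1$.

The entries are independent, so $G$ is within total variation distance $nm\delta\sqrt d/\tau\le1/d$ of $g$. With $g$ in place of $G$, the matrix $X$ is standard Gaussian and independent of $(\Pi,z)$. The test therefore accepts with probability at least $3/4-o(1)$.

**LWE input.** Now let $U=AS+E\bmod q$, where $S,E\in\mathbb Z^{k\times m}$ have i.i.d. $\chi_k$ entries. By (9),
$$\|(G-G')z\|\le\delta q^{-L}m\sqrt n\le\sigma/d.$$
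Since $\epsilon\sim N(0,\sigma^2I)$, replacing $Y$ by $Y'=X\Pi\theta+G'z+\epsilon$ changes the acceptance probability by at most $1/d$.

Condition on everything except $z$, including the estimator's own randomness. With probability $1-o(1)$, all $|g_{ri}|\le d\tau$, and we work on this event. The vector $G'z$ is a function of the integer vectors $Fz$ and $Uz$. We count their possible values as $z$ ranges over $\{0,1\}^m$.

- The entries of $Fz$ lie in $[-d^6/2,d^6/2]$, so $Fz$ takes at most $d^{7n}$ values.
- The residue $Uz\bmod q$ is determined by $Sz$ and $Ez$. Both lie in $[-km,km]^k$, so it takes at most $d^{4k}$ values.
- The carry vector $\lfloor Uz/q\rfloor$ lies in $\{0,\dots,m-1\}^k$, so it takes at most $d^k$ values.

Hence $Y'$, and with it $\hat z$, takes at most $d^{12k}$ values. For each fixed $z^0\in\{0,1\}^m$, Hoeffding's inequality and $\sum_i\Delta_i^4\le\tau^2\mathcal E_J$ give
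$$\mathbb P_z\Big(\sum_i\Delta_i^2\,\mathbb I\{z_i^0\ne z_i\}<\mathcal E_J/4\Big)\le\exp\Big(-\frac{\mathcal E_J}{8\tau^2}\Big)\le e^{-N/64}.$$
Since $d^{12k}e^{-N/64}\le e^{-N/128}$, the test accepts with probability $o(1)$.

**Conclusion.** For large $d$, the test distinguishes the two inputs with advantage at least $1/2$. Given a single challenge $(A,u)$, place $u$ in a uniformly chosen column of $U$. Fill the earlier columns with fresh LWE vectors for the same $A$, and the later columns with uniform vectors. By telescoping, the resulting test has advantage at least $1/(2m)\ge k^{-2/\eta}$. Its size is polynomial in $k$, and it exists for infinitely many $k$. This contradicts Condition 3. ∎

### S4 Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* The lattice has rank $p=dK+1$. Lenstra, Lenstra and Lovász (1982) compute in polynomial time a basis $b_1,\dots,b_p$ whose Gram–Schmidt vectors satisfy
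$$\|b_j\|^2\le2^{i-1}\|b_i^*\|^2\qquad(j\le i).$$

Write $\beta^\circ=M^\circ\alpha$, where each row of $M^\circ$ is a standard basis vector, and let $r=Y-X\beta^\circ$. By Markov's inequality, $\|r\|\le d\sigma\sqrt n$ with probability at least $1-2d^{-2}$. On this event, the lattice vector $\ell$ indexed by $(1,M^\circ)$ has norm at most $2d$.

Let $b_j$ be the selected basis vector, indexed by $(t,M)$. Let $i$ be the last index with a nonzero coefficient in the expansion of $\ell$. Since the first coordinate of $\ell$ is nonzero, $i\ge j$. Also $\|\ell\|\ge\|b_i^*\|$. Hence $\|b_j\|\le B:=2^{p/2+1}d$. For $w=t\beta^\circ-M\alpha$, this gives
$$\|Xw\|=\|(tY-XM\alpha)-tr\|\le2Bd\sigma\sqrt n.$$

At most $(2B+1)^p\le e^{C_5p^2}$ integer pairs $(t,M)$ have norm at most $B$. Apply (3) with $x=\frac12e^{-2C_5p^2/n}$. Except with probability $e^{-C_5p^2}\le d^{-2}$, all the corresponding vectors satisfy $\|Xw\|\ge x\sqrt n\|w\|$. Since $|t|\ge1$ and $n\le p$,
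$$\|\hat\beta_{\rm lat}-\beta^*\|\le\|w\|+\zeta\le2Bd\sigma/x+\sigma\le\sigma e^{C(dK)^2/n}.\qquad∎$$

*Proof of Corollary 1.* For (a), apply Theorem 1 and Example 1 with $\theta=\theta^0$, $\sigma=\zeta=\zeta_0$ and $N=d^\eta$. For (c), round the source to accuracy $\sigma=2^{-2d^5}$ and apply Theorem 4 with $K\le d$.

For (b), suppose an efficient estimator has squared error below $d/100$ with probability more than $4/5$ throughout $\mathcal B$, for infinitely many $d$. Take data satisfying Condition 1, with $\sigma=\zeta_0/8$ and coefficient vector $\beta^\circ$ uniform on $\mathcal O(\theta^0)$.

Let $a=\zeta_0/(2\sqrt d)$. Since $n=o(d)$, with probability $1-o(1)$ we have $XX^\top\succeq(d/16)I$, and so $a^2XX^\top\succeq\sigma^2I$. Add fresh $N(0,a^2XX^\top-\sigma^2I)$ noise to the response. Up to total variation $o(1)$, the result is a noiseless sample with coefficient vector $\beta^\circ+a\xi$, where $\xi\sim N(0,I_d)$ is independent of $X$.

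This vector lies within $\zeta_0$ of $\beta^\circ$, and hence in $\mathcal B$, with probability $1-o(1)$. We thus estimate $\beta^\circ$ efficiently, with squared error below $d/64$, with probability at least $4/5-o(1)$. By Example 1, $\mathcal R_{\rm comp}(d/2)=d/2$. This contradicts Theorem 3 with $N=d/2$ and $\eta/2$ in place of $\eta$. ∎

## References

Amelunxen, D., Lotz, M., McCoy, M. and Tropp, J. (2014). Living on the edge: phase transitions in convex programs with random data. *Information and Inference* 3.

Applebaum, B., Cash, D., Peikert, C. and Sahai, A. (2009). Fast cryptographic primitives and circular-secure encryption based on hard learning problems. *CRYPTO*.

Bandeira, A., El Alaoui, A., Hopkins, S., Schramm, T., Wein, A. and Zadik, I. (2022). The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. *NeurIPS*.

Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborová, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS* 116.

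Bastani, H. (2021). Predicting with proxies: transfer learning in high dimension. *Management Science* 67.

Blumensath, T. (2011). Sampling and reconstructing signals from a union of linear subspaces. *IEEE Trans. Inform. Theory* 57.

Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.* 50. arXiv:1903.10603.

Foucart, S. and Rauhut, H. (2013). *A Mathematical Introduction to Compressive Sensing*. Birkhäuser.

Frieze, A. (1986). On the Lagarias–Odlyzko algorithm for the subset sum problem. *SIAM J. Comput.* 15.

Gamarnik, D., Kızıldağ, E. and Zadik, I. (2021). Inference in high-dimensional linear regression via lattice basis reduction and integer relation detection. *IEEE Trans. Inform. Theory* 67.

Gamarnik, D. and Zadik, I. (2022). Sparse high-dimensional linear regression. Estimating squared error and a phase transition. *Ann. Statist.* 50.

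Goldwasser, S., Kalai, Y., Peikert, C. and Vaikuntanathan, V. (2010). Robustness of the learning with errors assumption. *ICS*.

Greenshtein, E. and Ritov, Y. (2009). Asymptotic efficiency of simple decisions for the compound decision problem. *IMS Lecture Notes* 57.

Gupte, A., Vafa, N. and Vaikuntanathan, V. (2022). Continuous LWE is as hard as LWE and applications to learning Gaussian mixtures. *FOCS*.

Gupte, A., Vafa, N. and Vaikuntanathan, V. (2024). Sparse linear regression and lattice problems. *TCC*.

Hannan, J. and Robbins, H. (1955). Asymptotic solutions of the compound decision problem for two completely specified distributions. *Ann. Math. Statist.* 26.

Hsu, D., Shi, K. and Sun, X. (2017). Linear regression without correspondence. *NeurIPS*.

Jiang, J., Jiang, X. and Jin, H. (2025). Cross-semantic transfer learning for high-dimensional linear regression. arXiv:2512.21689.

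Joseph, A. and Barron, A. (2014). Fast sparse superposition codes have near exponential error probability for R < C. *IEEE Trans. Inform. Theory* 60.

Kaufman, R. (1968). On Hausdorff dimension of projections. *Mathematika* 15.

Lagarias, J. and Odlyzko, A. (1985). Solving low-density subset sum problems. *J. ACM* 32.

Lenstra, A., Lenstra, H. and Lovász, L. (1982). Factoring polynomials with rational coefficients. *Math. Ann.* 261.

Li, S., Cai, T. and Li, H. (2022). Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. *JRSS B* 84.

Liang, Y. and Han, Y. (2025). Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584.

Lyubashevsky, V., Palacio, A. and Segev, G. (2010). Public-key cryptographic primitives provably as secure as subset sum. *TCC*.

Micciancio, D. and Peikert, C. (2013). Hardness of SIS and LWE with small parameters. *CRYPTO*.

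Oymak, S., Recht, B. and Soltanolkotabi, M. (2018). Sharp time–data tradeoffs for linear inverse problems. *IEEE Trans. Inform. Theory* 64.

Peikert, C., Regev, O. and Stephens-Davidowitz, N. (2017). Pseudorandomness of Ring-LWE for any ring and modulus. *STOC*.

Peikert, C. and Waters, B. (2008). Lossy trapdoor functions and their applications. *STOC*.

Reeves, G. and Pfister, H. (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inform. Theory* 65.

Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. *COLT*.

Regev, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. *J. ACM* 56.

Tan, B., Yang, A. and Rush, C. (2026). Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432.

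Zheng, Z., Huang, R. and Zhao, J. (2026). Transfer learning with heterogeneous feature spaces in linear regression. arXiv:2609.08526.
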